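# The Communication Cost of Distributed Single-Index Estimation without the Linearity Condition: Sharp Thresholds for One-Shot and Interactive Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $N$ from a single-index model is split over $m$ machines holding $n$ observations each. We determine, up to logarithmic factors and for every $m$, how many bits each machine must communicate for the index vector to be estimated at the rate $N^{-1/2}$. The link has Hölder smoothness $\alpha\ge3/2$. The density of the $p$-dimensional predictor is unknown and is only bounded above and below. Short one-shot messages suffice up to $m_0=n^{(2\alpha-1)(p+1)/(2p)}$ machines, which is beyond the customary limit $\sqrt N$, and no one-shot method improves this exponent. Past $m_0$ the cost is $\min\{(m/m_0)^{p/(p+2\alpha-1)},m^{1/(4\alpha-1)}\}$ bits, as long as $m=O(n^{2\alpha-1})$. In this range a second round reduces the cost to a power of $\log N$. Once $m/n^{2\alpha-1}\to\infty$, the cost jumps to that of sending the raw data, for any number of rounds. The optimal protocol combines a determinant estimating function with importance sampling of the directions in which the design is rough.

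**Keywords:** Distributed single-index model, Sufficient dimension reduction, Linearity condition, Communication complexity, Radon transform, Minimax lower bound

**Mathematics Subject Classification (2020):** 62G08, 62C20, 62R07

## 1 Introduction

Large regression datasets are often stored on many machines that can exchange only short summaries. Suppose each of $m$ machines holds $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, and put $N=mn$. The single-index model is

$$Y=f(b^\top X)+\varepsilon,\qquad |b|=1,\tag{1}$$

with unknown link $f$. With all data in one place, $b$ can be estimated at the rate $N^{-1/2}$ under weak conditions on the design (Hristache et al., 2001).

Distributed estimators of $b$ come in two kinds. One-shot methods combine local estimates (Jiang et al., 2022; Li and Yang, 2025) and restrict the number of machines. Iterative methods relax the restriction by using more rounds (Jiang and Peng, 2023). Our starting point is the manuscript *Optimal Distributed Nonparametric Regression with a Single Index*, cited as ODNR. It aggregates local sufficient dimension reduction estimates spectrally and obtains $\sqrt N$-consistency for $m=o(\sqrt N)$. Its local estimators need a special design. Two rely on the linearity condition of Li (1991), that $\mathbb E(X\mid b^\top X)$ is linear. The theory for the third assumes independence between projections of $X$ (Sheng and Yin, 2013).

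These works analyze particular estimators. They leave open whether a limit on $m$ is necessary, where it lies, and how far longer messages or further rounds can move it. We answer these questions for designs with no special structure. Define

$$m_0=n^{\frac{(2\alpha-1)(p+1)}{2p}},\qquad \mathfrak B=\max\Big\{1,\ \min\Big\{(m/m_0)^{\frac{p}{p+2\alpha-1}},\ m^{\frac1{4\alpha-1}}\Big\}\Big\}.\tag{2}$$

Theorems 4.1 and 4.2 show that, up to powers of $\log N$, the following numbers of bits per machine are necessary and sufficient for $\sqrt N$-consistency.

| Number of machines | One round | Two or more rounds |
|---|---|---|
| $m\le m_0$ | $1$ | $1$ |
| $m_0<m=O(n^{2\alpha-1})$ | $\mathfrak B$ | $1$ |
| $m/n^{2\alpha-1}\to\infty$ | $n$ | $n$ |

Thus $\sqrt N$ is not the true barrier. The true one-shot barrier depends on the ambient dimension $p$, although the model has a single index. The cost is also discontinuous: it is below $\sqrt n$ at $m\asymp n^{2\alpha-1}$ and of order $n$ immediately afterwards.

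Bit constraints are well understood for estimating a whole function (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020; Zaman and Szabó, 2022; Yuan et al., 2025). There the cost reflects the number of coefficients to be reported. Our target has only $p-1$ coordinates, and the cost comes from removing bias. Acharya et al. (2022) proved polynomial gains from interaction for block-sparse means. We know of no published bound that identifies the cost for the index in (1).

Several earlier ideas enter the proofs. Sending differences between resolutions on randomly chosen parameter cells is the principle of Salehkaleybar et al. (2021). Our estimating function extends the density weighting of Powell et al. (1989), and its use of U-statistics to remove bias follows Robins et al. (2008). Differences that annihilate polynomials were used under rough designs by Aronow and Lopatto (2026) and Dobriban et al. (2026). Coupled perturbations of a design and a regression function appear in Robins et al. (2009). Our two information inequalities are variants of those of Barnes et al. (2020) and Hadar et al. (2019).

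The new ingredient is geometric. By the classical smoothing property of the Radon transform (Natterer, 1986), a bounded density can be rough along only a few directions. We show that a machine can find those directions and spend its bits on them. For the converse, we build a design that is slightly rough along more directions than a machine can afford to treat.

Section 2 fixes the communication model and lists standard tools. Section 3 describes the protocol, and Section 4 states the theorems. Section 5 evaluates the thresholds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Protocols and Risk

All parties may use a common random seed independent of the data. In a *one-shot* $B$-bit protocol, each machine sends the server $B$ bits computed from its own data and the seed.

In an *interactive* $B$-bit protocol, the exchange between the server and each machine follows a binary tree of depth at most $B$. Bits in both directions are counted. A machine's bits depend on its data, the seed and the earlier bits on its link. The server may use everything it has received and may interleave the links freely.

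The loss is $d(u,b)=\min\{|u-b|,|u+b|\}$. We write $\mathcal R_1(B)$ and $\mathcal R_\infty(B)$ for $\inf\sup\mathbb E\,d(\widehat b,b)$. The infimum is over one-shot and interactive protocols respectively, and the supremum is over the model of Section 4.1.

Throughout, $p\ge2$ and $\alpha\ge3/2$ are fixed, $n\to\infty$, and $m$ and $B\ge1$ may depend on $n$. We put $\ell=\log N$, $O=(X,Y)$ and $g(x)=f(b^\top x)$. Constants $c,C$ are uniform over the model. Matrix norms are operator norms, and $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

### 2.2 Standard Tools

**(T1)** A U-statistic with symmetric kernel $H$ of order $s$, based on $\nu\ge2s$ observations, has variance at most $C_s\sum_{j=1}^s\nu^{-j}\,\mathbb E|\mathbb E(H\mid O_1,\dots,O_j)|^2$ (Hoeffding, 1948).

**(T2)** For a Schwartz function $F$ on $\mathbb R$ and $0\le j\le R$, we have $\|F^{(j)}\|_{2R/j}\le C\|F\|_\infty^{1-j/R}\|F^{(R)}\|_2^{j/R}$ (Nirenberg, 1959).

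**(T3)** If $V$ has $\nu$ independent rows distributed as $a\in\mathbb C^D$, with $|a|^2\le\varrho$, then $\mathbb E\|V\|^2\le2\nu\|\mathbb Eaa^*\|+\varrho\log D$ (Tropp, 2015, Theorem 5.1.1).

**(T4)** A trigonometric sum $h$ with frequencies in $[-\omega,\omega]$ satisfies Bernstein's inequality $\|h'\|_\infty\le\omega\|h\|_\infty$.

**(T5)** A centered $\sigma$-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ (Boucheron et al., 2013, Theorem 5.5). By Jensen's inequality, $\mathbb E(Z\mid A)^2\le2\sigma^2\log\{1/\mathbb P(A)\}$.

**(T6)** Suppose each of $J$ independent estimates is within $r$ of the target with probability at least $3/4$. The estimate with the least median distance to the others is within $3r$ with probability at least $1-e^{-cJ}$ (Nemirovsky and Yudin, 1983).

## 3 Distributed Estimation

### 3.1 A Determinant Estimating Function

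Fix an integer $R\ge\max(\alpha,p)$ and put $s=R+1$. For $t,y\in\mathbb R^s$ let

$$\mathcal D_t(y)=\det\big(1,t_i,\dots,t_i^{R-1},y_i\big)_{i\le s}=\sum_{i=1}^sc_i(t)y_i.$$

This vanishes when $y_i$ is a polynomial in $t_i$ of degree below $R$. It acts on vectors coordinatewise.

Let $\phi\ge0$ be a nonzero Schwartz function with Fourier transform supported in $[-1,1]$. A *window* $W$ is a ball of radius $\rho$ centered at a point of a fixed finite $\rho$-net of $[-1/2,1/2]^p$. The small constant $\rho$ is chosen in Lemma A.1. For a candidate direction $u$ and a resolution $K$, define a symmetric kernel of $s$ observations by

$$H_K^+(u)=\int_{\mathbb R}\mathcal D_t(x)\,\mathcal D_t(y)\prod_{i=1}^sK\phi(t_i)\mathbf 1_W(x_i)\,dz,\qquad t_i=K(u^\top x_i-z).\tag{3}$$

We stack these vectors over all windows. The mean $\Psi_K^+(u)$ measures the covariance of $X$ and $Y$ that remains after a local polynomial fit in $u^\top X$. No estimated matrix is inverted, so each machine has an exactly unbiased estimate of it.

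Next we extrapolate in $K$. For a large constant $\Lambda$, define

$$\sum_{j=0}^R\gamma_jx^j=\prod_{l=1}^R\frac{1-x\Lambda^{-l}}{1-\Lambda^{-l}},\qquad H_K=\sum_{j=0}^R\gamma_jH^+_{K/\Lambda^j},\qquad J_K=H_K-H_{K/2},\tag{4}$$

and put $\Psi_K=\mathbb EH_K$. Then $\sum_j\gamma_j=1$ and $\sum_j\gamma_j\Lambda^{jl}=0$ for $1\le l\le R$. Also $\sum_{j\ge1}|\gamma_j|\to0$ as $\Lambda\to\infty$.

### 3.2 Directional Roughness

Let $q$ be the density of $X$. Let $\mathcal F$ be the finite family of functions obtained by multiplying $q\mathbf 1_W$ by $1$, by a coordinate of $x$, by $g$, or by a coordinate times $g$. With $\widehat F$ the Fourier transform, the *roughness* along $u$ at resolution $K$ is

$$a_K(u)^2=\sum_{F\in\mathcal F}\int_{|\omega|\le4K}|\omega/K|^{2R}\,|\widehat F(\omega u)|^2\,d\omega.\tag{5}$$

Candidate directions are restricted to a fixed $1/N$-net $\mathcal U$ of the sphere, of size $O(N^{p-1})$. The *cells of level $K$* are the Voronoi cells of a maximal $1/K$-separated subset of the sphere. For such a cell $Q$, put $a_Q=\max_{u\in Q\cap\mathcal U}a_K(u)$.

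Roughness controls both the mean and the variance of the increment $J_K$ (Lemma A.2). At every level, $\sum_Qa_Q^2\le C$ (Lemma A.3).

### 3.3 Algorithm and Communication Cost

Put $\mathcal K(S)=(Sn^{(p+1)/2})^{1/p}$. The quantity $\mathfrak B$ in (2) is the least $S\ge1$ for which

$$S\max\{\mathcal K(S),S^2\}^{2\alpha-1}\ge m.\tag{6}$$

The levels are $K_-,2K_-,\dots,K_+$, where $K_-=\sqrt n$ and $K_+$ is the first level not below $N^{1/(2\alpha)}$. With $S=\mathfrak B$, set

$$r_n=\frac{\ell}{\sqrt n},\qquad K'=\ell^{12}\mathcal K(S),\qquad K''=\ell^{12}S^2,\qquad \tau_K=\frac1n\max\Big\{\frac K{\ell^4S},\ \ell^2\sqrt K\Big\}.$$

**Algorithm 1 (One-shot estimation by roughness sampling).**

1. **Screening.** From the first half of its data, machine $k$ computes a pilot direction $\widetilde b_k$ and estimates $\widehat a_Q^2\ge0$, as specified in Appendix A.2. It calls a cell *near* if the cell contains a point within $4r_n$ of $\widetilde b_k$.
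2. **Selection.** It selects all near cells of level $K_-$. At a level $K>K_-$, a near cell is *eligible* if $K\le K'$ or $\widehat a_Q^2\ge\tau_K$. Eligible cells are selected independently with probabilities $\min\{1,\ell^4(\widehat a_Q^2+K/n)\}$.
3. **Upload.** For each selected cell, it computes from the second half of its data the U-statistic with kernel $J_K(u)$, or $H_{K_-}(u)$ at the lowest level. It sends a rounded Taylor polynomial of this function of $u$. It also sends $\widetilde b_k$ and $n_0=\lceil\ell^{12}S\rceil$ rounded observations from the second half. A message exceeding the budget is replaced by a default message.
4. **Aggregation.** The server calls a cell of level $K>K_-$ *covered* if at least $\frac m2\min(1,\ell^4K/n)$ machines reported it. On a covered cell, $\widehat J_K$ is the average of the reports. On an uncovered cell, $\widehat J_K$ is the U-statistic of the $mn_0$ pooled observations if $K\le K''$, and zero otherwise. Let $\widehat\Psi$ be the average lowest-level report plus $\sum_K\widehat J_K$.
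5. **Search.** Starting from $\widetilde b_1$, the server applies the search of Lemma A.4 to $|\widehat\Psi|$.

Condition (6) has a simple interpretation. At resolution $K$, a machine cannot tell which of about $(K/\sqrt n)^{p-1}$ cells contains $b$. A typical increment has variance $K/n^2$, so a fraction $K/n$ of the machines must report it. Hence $S$ reports per machine cover every plausible cell up to resolution $\mathcal K(S)$.

At finer resolutions they cover only the $Sn/K$ roughest cells. In the other cells the omitted increment has squared mean at most $K^{1-2\alpha}/(Sn)$. The raw subsample repairs this omission when $K\le S^2$. Condition (6) says that what remains is at most $1/N$.

## 4 Theoretical Properties

### 4.1 Regularity Conditions

**Assumption 4.1 (Design).** $X$ has a density $q$ on $[-1,1]^p$ with $q_-\le2^pq\le q_+$, for fixed $0<q_-<1<q_+$.

**Assumption 4.2 (Link).** The derivatives of $f$ up to order $\lceil\alpha\rceil-1$ are bounded by $L_f$ on $\mathbb R$. The highest of them is Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L_f$. Moreover, $|f'(b^\top x)|\ge c_f$ for some $x\in[-1/2,1/2]^p$. Here $0<c_f\le1/2$, and $L_f$ exceeds a constant depending only on $\alpha$.

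**Assumption 4.3 (Noise).** $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le1$.

The link need not be monotone and $q$ need not be continuous. The protocols know the constants in these assumptions.

### 4.2 The Cost of One-Shot Estimation

**Theorem 4.1 (One-shot communication cost).** *Let Assumptions 4.1–4.3 hold and let $m=O(n^{2\alpha-1})$.*

(i) *If $B\ge\mathfrak B\,\ell^{14p+6}$, then Algorithm 1 gives $\mathcal R_1(B)=O(N^{-1/2})$.*

(ii) *If $B\le\mathfrak B\,\ell^{-6}$, then $\sqrt N\,\mathcal R_1(B)\to\infty$.*

**Remark 4.1 (The number of machines).** Let $m\asymp n^\mu$ for a fixed $\mu$. Theorem 4.1 and Theorem 4.2(ii) below show that one-shot messages of $N^{o(1)}$ bits permit $\sqrt N$-consistency if and only if

$$\mu\le\Big(\alpha-\frac12\Big)\Big(1+\frac1p\Big).$$

The right side exceeds $1$, the value corresponding to $m\asymp\sqrt N$. The impossibility covers every rule for aggregating local directions sent to polynomial precision, including the spectral rule of ODNR with any local estimator.

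### 4.3 The Cost of Interactive Estimation

**Theorem 4.2 (All-or-nothing law).** *Let Assumptions 4.1–4.3 hold.*

(i) *If $m=O(n^{2\alpha-1})$ and $B\ge\ell^{14p+6}$, then $\mathcal R_\infty(B)=O(N^{-1/2})$. Two uploads and one broadcast suffice.*

(ii) *If $m/n^{2\alpha-1}\to\infty$ and $B=o(n/\log n)$, then $\sqrt N\,\mathcal R_\infty(B)\to\infty$.*

(iii) *For every $m$, if $B\ge Cn\ell$, then $\mathcal R_1(B)=O(N^{-1/2})$.*

**Remark 4.2 (The source of the cost).** If the machines know $q$, then $O(\log N)$ bits suffice for every $m$. Indeed, for a smooth $\psi$ supported in the cube, $Y\nabla\psi(X)/q(X)$ is unbiased for a multiple of $b$. By contrast, both lower bounds remain valid if the *server* is given $q$ and all $N$ predictors. They use Gaussian noise, increasing links, and densities within any fixed uniform distance of a constant.

**Remark 4.3 (Unequal samples).** Both theorems hold when the local sample sizes are all of order $n$. For the upper bounds one discards observations, and for the lower bounds one supplies extra observations.

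## 5 Numerical Illustration

The values in this section are computed from the theorems; no simulations are reported. Table 1 gives the largest $\gamma$ for which polylogarithmic messages support $m=N^\gamma$ machines.

**Table 1.** Critical exponent $\gamma$.

| $\alpha$ | One round, $p=2$ | $p=3$ | $p=5$ | $p=10$ | Interactive, any $p$ |
|---|---|---|---|---|---|
| $3/2$ | $3/5$ | $4/7$ | $6/11$ | $11/21$ | $2/3$ |
| $2$ | $9/13$ | $2/3$ | $9/14$ | $33/53$ | $3/4$ |
| $3$ | $15/19$ | $10/13$ | $3/4$ | $11/15$ | $5/6$ |

All four one-shot regimes occur when $\alpha=2$ and $p=3$. With $m=n^\mu$, the cost is $n^{\beta+o(1)}$ bits, where

$$\beta=\begin{cases}0,&\mu\le2,\\ (\mu-2)/2,&2<\mu\le14/5,\\ \mu/7,&14/5<\mu\le3,\\ 1,&\mu>3.\end{cases}$$

## 6 Conclusions

Without the linearity condition, distributed estimation of an index vector has two thresholds. The first is $m_0$. It arises because a machine does not know along which direction its bias must be removed, and one broadcast eliminates it. The second is $n^{2\alpha-1}$. It arises because the design can vary on a scale finer than the spacing of a local sample, and no number of rounds eliminates it.

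**Limitations and future directions.** The logarithmic factors are not optimized, and Algorithm 1 is meant to establish attainability. We do not treat efficient variances, link estimation, $\alpha<3/2$, or growing $p$. The lower bounds use the absence of a smoothness bound on $q$, so they do not conflict with results for smooth designs. The cost under intermediate design smoothness remains open.

## References

J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. The role of interactivity in structured estimation. arXiv:2203.06870, 2022.

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

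M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

M. Hristache, A. Juditsky, and V. Spokoiny. Direct estimation of the index coefficient in a single-index model. *Annals of Statistics*, 29, 2001.

R. Jiang, M.-F. Guo, and X. Liu. Composite quasi-likelihood for single-index models with massive datasets. *Communications in Statistics – Simulation and Computation*, 51, 2022.

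R. Jiang and Y. Peng. A short note on fitting a single-index model with massive data. *Statistical Theory and Related Fields*, 7, 2023.

K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 1991.

N. Li and J. Yang. A fast divide-and-conquer strategy for single-index model with massive data. *Computational Statistics*, 40, 2025.

F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

L. Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13, 1959.

ODNR. *Optimal Distributed Nonparametric Regression with a Single Index: Sufficient Dimension Reduction and Cross-Fitted Adaptive Kernel Smoothing*. Manuscript.

J. L. Powell, J. H. Stock, and T. M. Stoker. Semiparametric estimation of index coefficients. *Econometrica*, 57, 1989.

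J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. *Journal of Machine Learning Research*, 22, 2021.

W. Sheng and X. Yin. Direction estimation in single-index models via distance covariance. *Journal of Multivariate Analysis*, 122, 2013.

B. Szabó and H. van Zanten. Adaptive distributed methods under communication constraints. *Annals of Statistics*, 48, 2020.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

D. Yuan, T. Guo, and Z. Huang. Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879, 2025.

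A. Zaman and B. Szabó. Distributed nonparametric estimation under communication constraints. arXiv:2204.10373, 2022.

Y. Zhu and J. Lafferty. Distributed nonparametric regression under communication constraints. *ICML*, 2018.

## A Technical Proofs

All statements are for sufficiently large $n$ and $K$. We write $P(t)$ for a bound of the form $C(1+|t|)^C$.

### A.1 Properties of the Estimating Function

For a unit vector $u$, let $F_u(z)=\int_{u^\top x=z}F$ be the Radon transform of $F$. Its Fourier transform is $\widehat F(\omega u)$. For $F\in\mathcal F$, the function $F_u$ is bounded and has bounded support.

Fix a window and one coordinate $x^\circ$ of $x$. Let $F_l^{ij}$ be the Radon transform of $q\mathbf 1_W(x^\circ)^{\mathbf 1\{l=i\}}g^{\mathbf 1\{l=j\}}$. Put $w_{ij}(t)=c_i(t)c_j(t)\prod_l\phi(t_l)$. The corresponding coordinate of $\Psi_K^+(u)$ is

$$\sum_{i,j\le s}\iint w_{ij}(t)\prod_{l=1}^sF_l^{ij}(z+t_l/K)\,dt\,dz.\tag{7}$$

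This is linear in $g$. We write $\Psi_K^+[g_1]$ for its value when $g$ is replaced by $g_1$; then $|\Psi_K^+[g_1]|\le C\|g_1\|_\infty$. Changing the sign of $b$ and reflecting $f$ if needed, we take $d(u,b)=|u-b|$.

**Lemma A.1 (Identification).** *The constants $\rho$ and $\Lambda$ can be chosen so that, for all unit vectors $u$,*

$$c\,d(u,b)-CK^{-\alpha}\le|\Psi_K(u)|\le C\{d(u,b)+K^{-\alpha}\}.\tag{8}$$

*Moreover, $\mathbb E|\mathbb E(H_K(u)\mid O_1,\dots,O_j)|^2\le CK^{j-1}$ for $1\le j\le s$.*

*Proof.* Write $b=(b^\top u)u+\tau e$, where $e\perp u$ is a unit vector and $d(u,b)/\sqrt2\le\tau\le d(u,b)$. Let $x_W$ be the center of $W$. Put $w=e^\top(x-x_W)$ and $f_1(z)=f((b^\top u)z+\tau e^\top x_W)$. Since $f'$ is $\frac12$-Hölder, on $W$ we have

$$g(x)=f_1(u^\top x)+\tau\{f'(b^\top x_W)w+O(\rho^{3/2})\}.\tag{9}$$

Taylor's formula gives $|\sum_ic_i(t)f_1(z+t_i/K)|\le P(t)K^{-\alpha}$. Hence the first term of (9) contributes $O(K^{-\alpha})$ to $\Psi_K^+$. This proves the upper bound in (8) for $\Psi_K^+$.

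For small $\rho$, some window has $|f'(b^\top x_W)|\ge c_f/2$. Consider $e^\top\Psi_K^+$ for this window, and note that $e^\top\mathcal D_t(x)=\mathcal D_t(w)$. The function $(q\mathbf 1_W)_u$ is at most $C\rho^{p-1}$ and is supported in an interval of length $2\rho$. Within $\rho/2$ of $u^\top x_W$ it is at least $c\rho^{p-1}$, and there $\operatorname{Var}(w\mid u^\top X,X\in W)\ge c\rho^2$. These constants do not depend on $\rho$.

Given the projections $u^\top X_i$, the variables $w_i$ are independent. So the conditional mean of $\mathcal D_t(w)^2$ is at least $\sum_ic_i(t)^2\operatorname{Var}(w_i\mid u^\top X_i,X_i\in W)$. Restricting the integral to $|z-u^\top x_W|\le\rho/4$ and $|t_i|\le1$ gives

$$e^\top\Psi_K^+[w]\ge c\rho^{(p-1)s+3}.$$

The remainder in braces in (9) contributes at most $C\rho^{(p-1)s+7/2}$. For small fixed $\rho$, the lower bound follows for $\Psi_K^+$. Both bounds pass to $\Psi_K$ once $\Lambda$ makes $\sum_{j\ge1}|\gamma_j|$ small enough.

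Finally, integrate (3) over $O_{j+1},\dots,O_s$ and then over $z$. The rapid decay of $\phi$ bounds the result by

$$C\Big(1+\sum_{i\le j}|y_i|\Big)K^{j-1}\prod_{i=2}^j\{1+K|u^\top(x_i-x_1)|\}^{-1}.$$

As $u^\top X$ has a bounded density, the mean square is $O(K^{j-1})$. $\square$

**Lemma A.2 (Increments).** *For all unit vectors $u$,*

$$\mathbb E|\mathbb E(J_K(u)\mid O_1)|^2\le Ca_K(u)^2,\qquad|\mathbb EJ_K(u)|\le Ca_K(u)\{d(u,b)+K^{-\alpha}\}.\tag{10}$$

*Proof.* Write $a=a_K(u)$. By (4), $J_K=\sum_r\gamma_r'H^+_{1/h_r}$ with a fixed number of terms, where

$$1/K\le h_r\le C/K,\qquad\sum_r\gamma_r'h_r^l=0\quad(0\le l\le R).\tag{11}$$

**Step 1: A product estimate.** Let $\chi$ be a real Schwartz function whose Fourier transform equals $1$ on $[-2,2]$ and vanishes outside $[-4,4]$. Put $\chi_K=K\chi(K\cdot)$. For $F\in\mathcal F$, let $\widetilde F=\chi_K*F_u$. Then $\|\widetilde F\|_\infty\le C$, and Plancherel's theorem gives $\|\widetilde F^{(R)}\|_2\le CK^Ra$.

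Consider a product of at most $s$ such functions. Leibniz's rule, Hölder's inequality and (T2) give

$$\Big\|\partial_h^R\prod_l\widetilde F_l(\cdot+ht_l)\Big\|_2\le P(t)\max_{\sum j_l=R}\prod_l\|\widetilde F_l^{(j_l)}\|_{2R/j_l}\le P(t)K^Ra.$$

So for $h\le C/K$, the product differs from its Taylor polynomial in $h$ of degree $R-1$ by at most $P(t)a$ in $L^2(\mathbb R)$.

**Step 2: The first projection.** Changing variables from $z$ to $t_1$ in (3), a coordinate of $\mathbb E(J_K\mid O_1=(x,y))$ equals

$$\mathbf 1_W(x)\sum_{i,j}(x^\circ)^{\mathbf 1\{i=1\}}y^{\mathbf 1\{j=1\}}\psi_{ij}(u^\top x),$$

where

$$\psi_{ij}(z)=\sum_r\gamma_r'\int w_{ij}(t)\prod_{l\ge2}F_l^{ij}\big(z+h_r(t_l-t_1)\big)\,dt.$$

In each variable, $w_{ij}$ has Fourier transform supported in $[-1,1]$. Since $h_rK\ge1$, replacing $F_l^{ij}$ by $\chi_K*F_l^{ij}$ leaves the integral unchanged. The Taylor polynomials of Step 1 then cancel by (11). Hence $\|\psi_{ij}\|_2\le Ca$, which proves the first claim.

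**Step 3: The mean.** After multiplying $f$ by a fixed smooth cutoff, we may assume it has bounded support. Let $f_K=\chi_{K/4}*f$. Its frequencies lie in $[-K,K]$, and

$$g(x)=f_K(u^\top x)+g_2(x),\qquad\|g_2\|_\infty\le C\{d(u,b)+K^{-\alpha}\}.$$

By symmetry, every value of $j$ in (7) contributes equally. The functions $\psi_{i1}$ do not involve $g$. So Step 2 shows that $g_2$ contributes at most $Ca\|g_2\|_\infty$ to $\mathbb EJ_K$.

Let $F_0=(q\mathbf 1_W)_u$ and $F_1=(x^\circ q\mathbf 1_W)_u$. For $h=h_r$, the contribution of $f_K$ to $\Psi^+_{1/h}$ is

$$\iint\Big[\sum_jc_j(t)f_K(z+ht_j)\Big]\Big[\sum_ic_i(t)F_1(z+ht_i)\prod_{l\ne i}F_0(z+ht_l)\Big]\prod_l\phi(t_l)\,dt\,dz.$$

As a function of $t_l$, the factor multiplying $F_0$ or $F_1$ has frequencies at most $1+hK\le2hK$. We may therefore replace $F_0,F_1$ by their smoothed versions $\widetilde F_0,\widetilde F_1$.

Where $\widetilde F_0(z)\ne0$, the second bracket then equals, for small $h$,

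$$\prod_l\widetilde F_0(z+ht_l)\sum_ic_i(t)\,(\widetilde F_1/\widetilde F_0)(z+ht_i)=O(h^R).$$

So its Taylor coefficients in $h$ of orders below $R$ vanish. They also vanish where $\widetilde F_0(z)=0$, as one sees by adding a constant to $\widetilde F_0$ and letting it tend to zero. By Step 1, the second bracket has $L^2(dz)$ norm at most $P(t)a$.

The first bracket has $L^2(dz)$ norm at most $P(t)K^{-\alpha}$. This holds for $f$ by Taylor's formula and bounded support, and convolution preserves it. The Cauchy–Schwarz inequality completes the proof. $\square$

By (T1), the U-statistics $U_\nu$ based on $\nu\ge cK$ observations therefore satisfy

$$\operatorname{Var}U_\nu[H_K(u)]\le\frac C\nu,\qquad\operatorname{Var}U_\nu[J_K(u)]\le C\Big\{\frac{a_K(u)^2}\nu+\frac K{\nu^2}\Big\}.\tag{12}$$

**Lemma A.3 (Few cells are rough).** *At every level, $\sum_Qa_Q^2\le C$. For each $u$, there is an unbiased estimate of $a_K(u)^2$ from $\nu$ observations with variance at most $C\{a_K(u)^2/\nu+K/\nu^2\}$.*

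*Proof.* Let $F^*(\xi)=\sup_{|\xi'-\xi|\le8}|\widehat F(\xi')|$. Sobolev embedding on balls and Plancherel's theorem give

$$\int(F^*)^2\le C\sum_{|\beta|\le p}\|x^\beta F\|_2^2\le C.$$

A cell has diameter at most $2/K$ and area at least $cK^{1-p}$. So $|\widehat F(\omega u)|\le F^*(\omega u')$ whenever $u,u'$ share a cell and $|\omega|\le4K$. Average over $u'$ and use $2R\ge p-1$:

$$\sum_Qa_Q^2\le C\sum_F\int_{|u'|=1}\int_{\mathbb R}|\omega|^{p-1}F^*(\omega u')^2\,d\omega\,du'\le C.$$

For the second claim, each $F\in\mathcal F$ has the form $q(x)\mathbb E(M_F\mid X=x)$. Here $M_F$ is $\mathbf 1_W(X)$ times $1$, $X^\circ$, $Y$ or $X^\circ Y$. Use the U-statistic with kernel

$$\sum_FM_FM_F'\int_{|\omega|\le4K}|\omega/K|^{2R}\cos\{\omega u^\top(X-X')\}\,d\omega.$$

Its mean is (5). By Plancherel's theorem, its first projection has mean square $O(a_K(u)^2)$, and the kernel has mean square $O(K)$. Now apply (T1). $\square$

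**Lemma A.4 (Search).** *Let $r>0$ and $\delta\ge N^{-1/2}$. Suppose that on an event $\mathcal E$ we have $d(u_0,b)\le r$ and*

$$c\,d(u,b)-\zeta(u)\le T(u)\le C\,d(u,b)+\zeta(u)$$

*for all $u\in\mathcal U$ with $d(u,b)\le3r$, where $\mathbb E\zeta(u)^2\le C\delta^2$. Then an estimate $\widehat b$ computed from $T$ and $u_0$ satisfies $\mathbb E\,d(\widehat b,b)\mathbf 1_{\mathcal E}\le C'\delta$.*

*Proof.* Let $r_j=2^{-j}r$. For a small constant $\epsilon$, let $\mathcal U_j$ be a maximal $\epsilon r_j$-separated subset of $\mathcal U$. While $r_j>\delta$, let $u_{j+1}$ minimize $T$ over the points of $\mathcal U_j$ within $2r_j$ of $u_j$. Output the last point.

The deterministic set $\{u\in\mathcal U_j:d(u,b)\le3r_j\}$ has bounded size. Say that step $j$ *fails* if $\zeta>\epsilon r_j$ somewhere on this set. This has probability at most $C\delta^2/r_j^2$.

Suppose $d(u_j,b)\le r_j$ and step $j$ does not fail. Some candidate lies within $2\epsilon r_j$ of $b$, so $d(u_{j+1},b)\le C\epsilon r_j\le r_{j+1}$. If the first failure occurs at step $j$, the final error is at most $r_j+\sum_{i\ge j}2r_i\le5r_j$. The risk on $\mathcal E$ is thus at most $\delta+C\sum_{r_j>\delta}\delta^2/r_j\le C'\delta$. $\square$

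### A.2 Proofs of Theorem 4.1(i) and Theorem 4.2(i), (iii)

In Steps 1–5 we have $m=O(n^{2\alpha-1})$. Hence $K_+\le Cn$ and $\ell\asymp\log n$. Also $S\le C\sqrt n$, so $n_0\le n/2$, and $\tau_K\le K/(\ell^4n)$ at every level.

**Step 1: Screening.** Each machine splits the first half of its data into $\lceil C_1\ell\rceil$ groups of size $\nu\asymp n/\ell$. On each group it applies Lemma A.4 with $r=2$ and $T=|U_\nu[H_\nu]|$. By (8) and (12), the error has mean $O(\nu^{-1/2})$. Rule (T6) then gives $\widetilde b_k$.

The machine also applies (T6) to the estimates of Lemma A.3, for every $u\in\mathcal U$ and every level. The resulting error is at most $C\{a_K(u)\sqrt{\ell/n}+\ell\sqrt K/n\}$. It takes positive parts and maximizes over each cell to obtain $\widehat a_Q^2$.

For large $C_1$, a union bound shows that, with probability $1-O(N^{-2})$, for all machines and cells,

$$d(\widetilde b_k,b)\le r_n,\qquad\tfrac12(a_Q^2-\tau_K)\le\widehat a_Q^2\le2a_Q^2+\tfrac12\tau_K.\tag{13}$$

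**Step 2: Message length.** Assume (13). A level has at most $C(Kr_n)^{p-1}$ near cells. If $K\le K'$, Lemma A.3 bounds the expected number of selected cells by

$$C\ell^4\{1+(Kr_n)^{p-1}K/n\}\le C\ell^{13p+3}S.$$

If $K>K'$, eligible cells have $a_Q^2\ge\tau_K/4$, so there are at most $C/\tau_K$ of them. The expected number selected is at most $C\ell^4\{1+K/(n\tau_K)\}\le C\ell^8S$. There are $O(\ell)$ levels. By Chernoff's bound, every machine selects $O(\ell^{13p+4}S)$ cells with probability $1-O(N^{-2})$.

The kernel (3) depends on $u$ through fixed band-limited Schwartz functions of the differences $Ku^\top(x_i-x_1)$. Its derivatives of order $j$ in $u$ are therefore at most $C(CK)^jK^{s-1}\max_i|y_i|$. With probability $1-O(N^{-2})$, all responses are bounded by $N^2$. A Taylor polynomial of degree $C\ell$ in $K(u-u_Q)$, where $u_Q\in Q$, is then accurate to $N^{-2}$ on $Q$ with $C\ell$ bits per coefficient. So each report costs $O(\ell^{p+1})$ bits.

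A raw observation costs $O(\ell)$ bits for the same accuracy, with its window indicators sent exactly. The total is $O(\ell^{14p+5}S)$ bits. Rounding changes $\widehat\Psi$ by $O(N^{-1})$, which we absorb into $\zeta$ below.

**Step 3: Coverage.** If there is a level above $K_-$, then $m>n^{\alpha-1}\ge\sqrt n$, so $mK/n\ge1$ at every level. Consider a cell $Q$ of level $K>K_-$ containing a point within $3r_n$ of $b$. Under (13) it is near for every machine. Call it *required* if $K\le K'$ or $a_Q^2\ge3\tau_K$.

By (13), every machine selects a required cell with probability at least

$$\pi_Q=\min\big\{1,\ \ell^4\max\big(K/n,\ (a_Q^2+K/n)/2\big)\big\}.$$

Let $m_Q$ be the number of reports. Since $m\pi_Q\ge\ell^4$, Chernoff's bound gives $m_Q\ge m\pi_Q/2$ for all required cells, with probability $1-O(N^{-2})$. Such cells are then covered. If $\pi_Q=1$, then $m_Q=m$.

**Step 4: Compression error.** Condition on the first halves and the selections, on the events above. The second halves remain independent samples. Fix $u\in\mathcal U$ with $d(u,b)\le3r_n$. Let $\overline J_K(u)$ be the average of the local U-statistics over all $m$ machines, reported or not.

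We claim that $\widehat J_K-\overline J_K=\beta_K+\zeta_K$ at $u$, where

$$|\beta_K|\le C\ell^{-2}d(u,b),\qquad\mathbb E|\zeta_K|^2\le\frac CN\Big(\ell^{-4}+\frac Kn\Big).\tag{14}$$

Let $Q$ be the cell containing $u$.

*Covered cells.* The difference is centered. By (12), its variance is at most

$$C\Big(\frac1{m_Q}-\frac1m\Big)\frac{a_Q^2+K/n}n.$$

For a required cell this is zero or $O(\ell^{-4}/N)$, by Step 3. For any other cell, $a_Q^2\le K/n$, and the definition of coverage gives (14).

*Uncovered cells.* Here $K>K'$ and $a_Q^2<3\tau_K$. So $\overline J_K$ has variance $O(K/(nN))$, and it remains to compare $\widehat J_K$ with $\mathbb EJ_K$.

If $K\le K''$, then $S^2>\mathcal K(S)\ge\sqrt n$. Equality then holds in (6), so $m=S^{4\alpha-1}\ge n$. Also $\tau_K\le\ell^8S/n$ and $K\le mn_0$. By (12), the pooled statistic has variance at most

$$C\Big\{\frac{\tau_K}{mn_0}+\frac K{(mn_0)^2}\Big\}\le\frac C{\ell^4N}.$$

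If $K>K''$, then $\widehat J_K=0$ and $\tau_K=K/(\ell^4Sn)$. As $K$ exceeds both $\mathcal K(S)$ and $S^2$, condition (6) gives $\tau_KK^{-2\alpha}\le1/(\ell^4N)$. Hence (10) gives $|\mathbb EJ_K(u)|\le C\ell^{-2}\{d(u,b)+N^{-1/2}\}$. This proves (14).

**Step 5: Conclusion.** The uncompressed sum telescopes to the average over machines of the U-statistics for $H_{K_+}$. This average has mean $\Psi_{K_+}(u)$ and variance $O(1/N)$. Since $\sum_K(\ell^{-2}+\sqrt{K/n})\le C$, Minkowski's inequality and (14) give

$$\widehat\Psi(u)=\Psi_{K_+}(u)+O\{d(u,b)/\ell\}+\zeta(u),\qquad\mathbb E|\zeta(u)|^2\le C/N.$$

Now $K_+^{-\alpha}\le N^{-1/2}$, so (8) verifies the hypothesis of Lemma A.4 with $r=r_n$ and $\delta=N^{-1/2}$. The exceptional events add $O(N^{-2})$ to the risk. This proves Theorem 4.1(i).

**Step 6: The other upper bounds.** For Theorem 4.2(i), we may assume $m>m_0\ge n$. Form $\lceil C_1\ell\rceil$ disjoint groups, each with a number of machines of order $n/\ell$. Each group runs Algorithm 1, with $\mathfrak B=1$, and has mean error $O(\sqrt\ell/n)$. By (T6), the server obtains a direction within $\ell/n$ of $b$ with probability $1-O(N^{-2})$, and it broadcasts this direction.

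Every machine then reports its U-statistic for $H_{K_+}$ on all cells of level $K_+$ within $4\ell/n$ of that direction. There are $O(\ell^{p-1})$ such cells, since $K_+\le Cn$. Apply (8), (12) and Lemma A.4.

For Theorem 4.2(iii), the machines send their rounded data. The server applies Lemma A.4 to $|U_N[H_N]|$ with $r=2$. $\square$

### A.3 A Least Favorable Family

Let the noise be standard Gaussian and independent of $X$. Fix a constant $A>0$ and put $\delta=A/\sqrt N$. Let $G\ge6$ be a fixed integer, to be chosen large in terms of $A$. Constants $C$ below do not depend on $A$ or $G$. Let $K,L$ be positive integers, put $D=L^{p-1}$, and assume

$$KD\ge n,\qquad L/K\le Cn^{-1/2}.\tag{15}$$

**Designs.** Divide $\mathcal X_+=[0,1)\times[-1,1]^{p-1}$ into $G^pKD$ congruent boxes, using $GK$ intervals in the first coordinate and $GL$ in each other coordinate. Box $j$ has center $z_j$, whose second coordinate is $z_{j2}$.

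Put $\kappa=\min(1-q_-,q_+-1)$. For signs $\xi=(\xi_j)$, let $2^pq_\xi$ equal $1+\kappa\xi_j$ on box $j$ and $1-\kappa\xi_j$ on its translate by $-e_1$.

Thus $X_i$ is described by a point $\widetilde X_i\in\mathcal X_+$ and a sign $\sigma_i$. We have $X_i=\widetilde X_i$ if $\sigma_i=1$ and $X_i=\widetilde X_i-e_1$ otherwise. The points $\widetilde X_i$ are uniform and independent of $\xi$. If $\widetilde X_i$ lies in box $j(i)$, then $\sigma_i$ has conditional mean $\kappa\xi_{j(i)}$.

**Links.** Let $\Theta=\{1\}\times\{1/K,\dots,L/K\}^{p-1}$, a set of $D$ vectors. Define

$$\varphi(t)=\cos\{(4K+1)\pi t\}\Big(\frac{\sin K\pi t}{K\sin\pi t}\Big)^2=\sum_{\omega\in\Omega}\varphi_\omega e^{\mathrm i\omega t}.$$

The set $\Omega$ consists of fewer than $4K$ odd multiples of $\pi$, with $2\pi K<|\omega|<6\pi K$. Also $|\varphi_\omega|\le1/K$, $|\varphi|\le\varphi(0)=1$, and $\varphi(t-1)=-\varphi(t)$. The squared factor has average $1/K$ over any $GK$ equally spaced points of its period. Hence, for all $t$ and $\theta\in\Theta$,

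$$\sum_j|\varphi(t-\theta^\top z_j)|\le G^pD.\tag{16}$$

For a real vector $y$ indexed by the boxes, put

$$h_{\theta,y}(t)=\kappa^{-1}\sum_jy_jz_{j2}\,\varphi(t-\theta^\top z_j).$$

For each $(\theta,\xi)$ we compare two models with the same design $q_\xi$. Their regression functions are

$$g_0(x)=(\theta-\delta e_2)^\top x,\qquad g_1(x)=\theta^\top x-\delta h_{\theta,\xi}(\theta^\top x).$$

Both are single-index functions, and their normalized indices are at distance at least $\delta/2$. Extend the identity on $[-2,2]$ to a fixed smooth function of bounded support. By (T4), both models then satisfy Assumption 4.2 provided that

$$\delta K^\alpha\|h_{\theta,\xi}\|_\infty=o(1).\tag{17}$$

Suppose some admissible pair gives transcripts at total variation distance at most $1/2$. The triangle inequality then bounds the maximum risk below by $\delta/8$. Since $A$ is arbitrary, it suffices to find such a pair. We draw $\theta$ and $\xi$ uniformly and independently.

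**The difference seen by one machine.** Let $\mathbf X$ be that machine's predictors. Given $\mathbf X$, the signs $\xi_j$ are independent, with means $\bar\xi_j$, and $\theta$ remains uniform and independent of them. The vector with entries $(g_1-g_0)(X_i)/\delta$ is $v=r-v'-v''$, where

$$\begin{aligned}A_\theta(i,j)&=\kappa^{-1}\sigma_iz_{j2}\,\varphi\big(\theta^\top(\widetilde X_i-z_j)\big),& r_i&=X_{i2}-A_\theta(i,j(i))\,\bar\xi_{j(i)},\\ v_i'&=\sum_{j\ne j(i)}A_\theta(i,j)\,\bar\xi_j,& v''&=A_\theta(\xi-\bar\xi).\end{aligned}$$

The next lemma shows that $r$ is short, and that $v'$ and $v''$ are poorly aligned with any direction the machine could choose.

**Lemma A.5.** *Under (15):*

(a) *$\mathbb E|r|^2\le Cn\{G^{-2}+n/(KD)\}$ and $\mathbb E|v'|^2\le Cn^2/K$.*

(b) *$\mathbb E(v''v''^\top\mid\mathbf X)\preceq D^{-1}\sum_\theta A_\theta A_\theta^\top$, and the norm of the right side has mean at most $CG^pD\log(4KD)$.*

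(c) *If $K,D\le n$, then $\mathbb E\|\mathbb E(v'v'^\top\mid\mathbf X)\|\le C(\log n)^3n^2/(KD)$.*

*Proof.* (a) If $\widetilde X_i$ is alone in its box, Bayes' formula gives $\bar\xi_{j(i)}=\kappa\sigma_i$. Also $|\theta^\top(\widetilde X_i-z_{j(i)})|\le p/(GK)$ and $|X_{i2}-z_{j(i)2}|\le1/G$. Hence $|r_i|\le C/G$ by (T4). Otherwise $|r_i|\le C$, and this case has probability at most $n/(G^pKD)$.

Given all the $\widetilde X_i$, the variables $\bar\xi_j$ are independent, symmetric, bounded by $1$, and zero on empty boxes. So (16) gives

$$\mathbb Ev_i'^2\le C\,\frac n{G^pKD}\,G^pD=\frac{Cn}K.$$

(b) We first note the inequality

$$\int_{\mathcal X_+}\Big|\sum_{\omega,\theta}y_{\omega\theta}e^{\mathrm i\omega\theta^\top x}\Big|^2dx\le C\sum_{\omega,\theta}|y_{\omega\theta}|^2.\tag{18}$$

Indeed, distinct $\omega$ are orthogonal in $x_1\in[0,1)$. For fixed $\omega$, distinct $\theta$ are orthogonal in the other coordinates on every cube of side $2\pi K/|\omega|\in[1/3,1]$. Boundedly many such cubes cover $[-1,1]^{p-1}$.

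The matrix inequality in (b) follows from the conditional independence of the signs. Next, distinct $\omega\in\Omega$ are orthogonal on the $GK$ first coordinates of the centers, because $G\ge6$. So for $w\in\mathbb R^n$,

$$\frac1D\sum_\theta|A_\theta^\top w|^2\le\frac{CG^p}K\sum_{\omega,\theta}\Big|\sum_i\sigma_iw_ie^{\mathrm i\omega\theta^\top\widetilde X_i}\Big|^2.$$

The matrix of exponentials has independent rows of squared length at most $4KD$. By (18) and (T3), its squared norm has mean at most $C\{n+KD\log(4KD)\}$. Now use $n\le KD$.

(c) The norm in question equals $\|V\|^2$, where $V$ is the $n\times D$ matrix with entries $D^{-1/2}\sigma_iv_i'(\theta)$. Let $I$ contain each box independently with probability $1/2$. Then $V=4\mathbb E_IV_I$, where

$$V_I(i,\theta)=D^{-1/2}\,\mathbf 1\{j(i)\in I\}\,h_{\theta,\bar\xi\mathbf 1_{I^c}}(\theta^\top\widetilde X_i).$$

By convexity, it suffices to bound $\mathbb E\|V_I\|^2$ for each nonempty $I$. Put $M_I=\max_\theta\|h_{\theta,\bar\xi\mathbf 1_{I^c}}\|_\infty$.

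For fixed $t$ and $\theta$, the variables $\varphi(t-\theta^\top z_{j(i)})^2$ are independent and lie in $[0,1]$. Their means are at most $1/K$ by (16). Outside an event of arbitrarily small polynomial probability, their sum is at most $C(n/K)\log n$.

Apply Hoeffding's inequality to the $\bar\xi_j$, given the $\widetilde X_i$. Take a union bound over $\theta$ and over $CK$ equally spaced $t\in[0,1]$, which control the supremum by (T4). With probability at least $1-n^{-3}$,

$$M_I^2\le C(n/K)\log^2n.\tag{19}$$

Since $\|V_I\|^2\le Cn^3$ always, the exceptional event contributes $O(1)$.

Now condition on the set of indices with $j(i)\in I$, of size $n_I$, and on all the other predictors. This fixes $\bar\xi\mathbf 1_{I^c}$ and $M_I$. The remaining $\widetilde X_i$ are independent and uniform on the boxes of $I$, which form a fraction $p_I$ of $\mathcal X_+$.

The corresponding rows of $V_I$ have squared length at most $M_I^2$. By (18) and Parseval's identity, their second-moment matrix has norm at most $CM_I^2/(Dp_I)$. So (T3) bounds the conditional mean of $\|V_I\|^2$ by

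$$CM_I^2\{n_I/(Dp_I)+\log D\}.$$

Combine this with (19), $\mathbb En_I=np_I$ and $D\le n$. $\square$

### A.4 Proof of Theorem 4.1(ii)

**Lemma A.6 (One message).** *Let $M$ be a function on $\mathbb R^n$ with at most $2^B$ values. Let $P_\mu$ be the law of $M(\mu+\varepsilon)$ for $\varepsilon\sim N(0,I_n)$. Let $(\mu,v)$ be a finitely supported random pair. Suppose that $\mu$ lies in a fixed subspace $E$ of dimension at most $p$, that $|\mu|\le C$, and that $|v|\le\eta\le1$. Then*

$$\mathbb E\,\mathsf H^2(P_\mu,P_{\mu+v})\le CB\|\mathbb Evv^\top\|+Ce^{-1/(4\eta^2)}.$$

*Proof.* Removing the component of $v$ in $E$ costs at most $Cp\|\mathbb Evv^\top\|$, by the triangle inequality and data processing. So assume $v\perp E$, and reveal the component of the observation in $E$.

That component has the same law under both hypotheses. Its density is at most a constant times that of $N(0,2I_E)$, uniformly in $\mu$. It therefore suffices to prove the bound for each fixed value of this component. This reduces the problem to $\mu=0$.

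Let $L_v=\exp(v^\top\varepsilon-|v|^2/2)$. Then $\mathsf H^2(P_0,P_v)\le\mathbb E_0\{\mathbb E_0(L_v-1\mid M)^2\}$. Let $\Gamma_v$ be $\min(L_v,e)$ minus its mean. By the Cauchy–Schwarz inequality,

$$\mathbb E_0(L_v-1-\Gamma_v)^2\le\mathbb E_0L_v^2\mathbf 1\{v^\top\varepsilon>1\}\le Ce^{-1/(4\eta^2)}.$$

Regard $\Gamma=(\Gamma_v)_v$ as a function of $\varepsilon$ with values in $L^2$ of the law of $v$. It is Lipschitz with constant $\sigma=e\|\mathbb Evv^\top\|^{1/2}$. Applying (T5) to its unit linear functionals gives

$$\|\mathbb E_0(\Gamma\mid M=j)\|^2\le2\sigma^2\log\{1/\mathbb P_0(M=j)\}.$$

The average over $j$ is at most $2\sigma^2B\log2$. $\square$

*Proof of Theorem 4.1(ii).* **Step 1: Parameters.** Put

$$S=\ell^4B,\qquad K=\lceil\max\{\mathcal K(S),S^2\}\rceil,\qquad L=\lceil(nS/K)^{1/(p-1)}\rceil.$$

Since $S\le\mathfrak B/\ell^2$ and equality holds in (6) at $\mathfrak B$, we have

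$$SK^{2\alpha-1}\le Cm/\ell^2.\tag{20}$$

In particular $K\le n$. Hence $nS/K\le D\le CnS/K\le Cn/S$. The inequality $K\ge\mathcal K(S)$ gives $L/K\le Cn^{-1/2}$, so (15) holds.

By (16), Hoeffding's inequality and (T4), the event

$$\mathcal G=\{\|h_{\theta,\xi}\|_\infty^2\le CG^pD\ell\}$$

has probability at least $1/2$. By (20), $\delta^2K^{2\alpha}G^pD\ell\le CA^2G^p/\ell$. So (17) holds uniformly on $\mathcal G$. On this event we also have

$$\delta|v'+v''|=\delta|r-v|\le C\delta\sqrt n\,(1+\|h_{\theta,\xi}\|_\infty)\le\sqrt n\,K^{-\alpha}\le n^{-1/4}.$$

**Step 2: Distance between the messages.** Reveal the seed and the predictors to the server, and condition on the seed and one machine's predictors. Under $g_0$, subtracting the known vector $(X_{i1})_i$ from the responses leaves a mean vector $\mu$ in the column space of $\mathbf X$. Its length is at most $\sqrt n\,(pL/K+\delta)\le C$.

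Removing $\delta r$ from the difference of the mean vectors costs $C\delta^2|r|^2$ in squared Hellinger distance. Apply Lemma A.6 to the shift $-\delta(v'+v'')\mathbf 1_{\mathcal G}$, using the conditional law of $(\theta,\xi)$. Then average over $\mathbf X$ by Lemma A.5.

Given $(\theta,\xi)$ and the seed, the machines are independent, so $\mathsf H^2$ is subadditive over them. For the full transcripts we obtain

$$\begin{aligned}\mathbb E\,\mathbf 1_{\mathcal G}\mathsf H^2&\le Cm\delta^2\Big\{\frac n{G^2}+B\ell^3\frac{n^2}{KD}+BG^pD\ell\Big\}+Cme^{-\sqrt n/4}\\&\le CA^2\Big\{\frac1{G^2}+\frac{G^p}\ell\Big\}+o(1).\end{aligned}$$

Choose $G$ so that this is eventually below $1/8$. Some pair in $\mathcal G$ then has $\mathsf H^2\le1/4$, and hence total variation distance at most $1/2$. Therefore $\liminf\sqrt N\,\mathcal R_1(B)\ge A/8$ for every $A$. $\square$

### A.5 Proof of Theorem 4.2(ii)

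The following inequality is a form of the correlation bound of Hadar et al. (2019). We give a direct proof.

**Lemma A.7 (Two-way exchange).** *Let $x,y$ be independent standard Gaussian vectors that are also conditionally independent given a variable $\Pi$ with at most $2^B$ values. For every matrix $M$,*

$$\mathbb E\langle Mx,\mathbb E(y\mid\Pi)\rangle^2\le4B\|M\|^2.$$

*Proof.* Add independent coordinates so that $M$ is square, of order $J$. Every contraction is a convex combination of orthogonal matrices. By convexity and rotation, we may take $M=I$.

Put $\Sigma_x=\mathbb E(xx^\top\mid\Pi)$ and $\Sigma_y=\operatorname{Cov}(y\mid\Pi)$. Conditional independence gives

$$J=\mathbb E\langle x,y\rangle^2=\mathbb E\langle x,\mathbb E(y\mid\Pi)\rangle^2+\mathbb E\operatorname{tr}(\Sigma_x\Sigma_y).$$

Since $\lambda\ge1+\log\lambda$, we have $\operatorname{tr}(\Sigma_x\Sigma_y)\ge J+\log\det\Sigma_x+\log\det\Sigma_y$. Conditioning on $\Pi$ lowers differential entropy by at most $B\log2$, and Gaussian laws maximize entropy for given second moments. So each log-determinant has mean at least $-2B\log2$. $\square$

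*Proof of Theorem 4.2(ii).* **Step 1: Parameters.** Take $L=D=1$ and $K=G^2n$, so that $\theta$ is fixed. By (16), $\|h_{\theta,\xi}\|_\infty\le CG^p$. Since $n^\alpha/\sqrt N\to0$, condition (17) holds for all $\xi$. Lemma A.5 gives

$$\mathbb E|r-v'|^2\le Cn/G^2,\qquad\mathbb E\|A_\theta\|^2\le CG^p\log n.\tag{21}$$

**Step 2: Factorization.** Fix the seed. Let $\Pi_k$ be the exchange on link $k$. Let $\mathcal S$ be generated by $\xi$, all predictors and all the $\Pi_k$. Expectations are taken under $g_0$.

Given the predictors, the responses consistent with a complete transcript form a product set, whose $k$th factor depends only on $(\mathbf X_k,\Pi_k)$. This is the usual rectangle property; see Braverman et al. (2016). The likelihood ratio on $\mathcal S$ is therefore $\prod_kZ_k$, where

$$Z_k=\mathbb E\{\exp(\delta v_k^\top\varepsilon_k-\delta^2|v_k|^2/2)\mid\mathcal S\}.$$

For $k\ne k'$, both $Z_k$ and $Z_kZ_{k'}$ are likelihood ratios, obtained by changing the regression function on those machines only. Hence the variables $Z_k-1$ are centered and uncorrelated.

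**Step 3: One link.** Drop the index $k$ and put $w=\mathbb E(\varepsilon\mid\mathcal S)=\mathbb E(\varepsilon\mid\mathbf X,\Pi)$. The exponential differs from $1+\delta v^\top\varepsilon$ by a term of conditional mean square

$$e^{\delta^2|v|^2}-1-\delta^2|v|^2\le CA^4G^{4p}/m^2.$$

The vector $r-v'$ is a function of $\mathbf X$. So Jensen's inequality gives $\mathbb E\langle r-v',w\rangle^2\le\mathbb E|r-v'|^2$.

To treat $v''$, condition on $\mathbf X$. Represent the independent signs as $\xi_j=\operatorname{sign}(x_j-t_j)$, with suitable thresholds $t_j$ and a standard Gaussian vector $x$ that affects the data only through $\xi$. Then

$$\mathbb E(x_j\mid\xi_j)=\lambda_j(\xi_j-\bar\xi_j),\qquad2\lambda_j=\mathbb E(x_j\mid x_j>t_j)-\mathbb E(x_j\mid x_j<t_j)\ge\sqrt{2/\pi}.$$

The noise $\varepsilon$ is independent of $x$ and of the other machines' data. By the rectangle property, $x$ and $\varepsilon$ remain independent given $\Pi$. Jensen's inequality and Lemma A.7, with $M=A_\theta\operatorname{diag}(\lambda_j^{-1})$, give

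$$\mathbb E(\langle v'',w\rangle^2\mid\mathbf X)\le CB\|A_\theta\|^2.$$

**Step 4: Conclusion.** Summing over links and using (21),

$$\epsilon:=\sum_k\mathbb E(Z_k-1)^2\le CA^2\Big\{\frac1{G^2}+\frac{G^pB\log n}n\Big\}+\frac{CA^4G^{4p}}m.$$

For large fixed $G$, this is eventually below $1/128$. With probability at least $1-32\epsilon\ge3/4$, we have both $|\sum_k(Z_k-1)|\le1/4$ and $\sum_k(Z_k-1)^2\le1/16$. On that event $\prod_kZ_k\ge e^{-5/16}>2/3$.

Thus $\mathbb E\min(1,\prod_kZ_k)\ge1/2$, for every value of the seed. For some $\xi$, the two laws of the transcript are then at total variation distance at most $1/2$. Therefore $\liminf\sqrt N\,\mathcal R_\infty(B)\ge A/8$ for every $A$. $\square$
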